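# The Sharp Equivariant Error of Deep Rotation Equivariant Proximal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation equivariant CNNs serve as proximal networks in deep unfolding, but a digital network with $t$ orientations and $p\times p$ filters is only approximately equivariant. For $N$ ReLU layers and an arbitrary rotation angle, the best error bound known to us is due to Fu, Xie, Meng and Xu. It has order $N^3/p^2+N/t$, plus a term that grows with the image size. Under the same hypotheses, we prove that the error is at most of order
$$\frac{N}{t^2}+\frac1{p^2}+\frac{N}{p^{5/2}},$$
and we construct networks showing that all three terms are necessary. For networks of unit gain, this determines the worst-case equivariant error up to constant factors, jointly in depth, filter size and number of orientations, whenever the expression above is small.

**Index Terms:** proximal network, rotation equivariance, group convolution, discretization error, lower bound.

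## 1 Introduction

Deep unfolding turns an iterative restoration algorithm into a network whose main learned part is a proximal operator. Celledoni et al. [2] showed that a rotation invariant regularizer has a rotation equivariant proximal operator. This is a reason to build proximal networks from rotation equivariant convolutions.

Such convolutions use finitely many orientations and are sampled on a square grid. Both choices break the symmetry, and the defect can grow from layer to layer. Fu et al. [1] gave the first bound for a whole network at an arbitrary angle. Its orientation term is of first order in $1/t$ and grows with the image size, and its mesh term is cubic in the depth. No lower bound accompanies it, so it does not tell us how many orientations a deep network really needs.

This study answers that question in the worst case. Its contributions are as follows.

1) We bound the equivariant error by a constant multiple of $N/t^2+1/p^2+N/p^{5/2}$. The bound is of second order in $1/t$, linear in the depth, and independent of the image size.

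2) We prove a matching lower bound, using gray-scale images and at most two channels per orientation.

3) We give a simpler second-order bound with explicit constants, each of whose two terms is smaller than its counterpart in [1].

Section 2 reviews earlier work, and Section 3 states the results. Section 4 constructs the extremal networks, and Section 5 concludes. The upper bounds are proved in the supplementary material that follows.

## 2 Related Work

### 2.1 Equivariant Networks for Image Restoration

Group convolutions were introduced by Cohen and Welling [3]. Parametrized filters extend them to finer rotation groups [4], [5], [6], and [5], [6] bound the error of one layer at angles in the group. The multi-layer bound of [1] is the closest work to ours.

Later analyses treat other architectures. Liu et al. [7] obtain a bound $R_1h+R_2h^2+R_3h/t$ for U-Nets with mesh size $h$. Xie et al. [8] treat implicit image representations, and Tan et al. [9] treat learnable transformation groups. We know of no improvement of the orders in [1], and of no matching lower bound.

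### 2.2 Analysis of Discretization Errors

Errors from angular sampling have been bounded for continuous convolutions [10] and for a single sampled nonlinearity [11]. A second-order rate for cyclic averages of an attention bias appears in [12]. Comparison with a continuum network, layer by layer, is standard for neural operators [13].

We borrow four classical ideas. Taking the positive part preserves functions whose second derivative is a measure (Savaré [14]). A smooth component can be split off a kernel and used for integration by parts (Nummelin [15], Bally and Caramellino [16]). A derivative can be shared between two convolution factors, as in Stam's inequality [17]. Lattice sums become more accurate after averaging, an idea that goes back to Kendall [18]. Our task is to make these ideas work through arbitrarily many ReLU layers with signed filters.

## 3 Equivariant Error of Proximal Networks

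### 3.1 General Framework

Let $\Lambda=h\mathbb Z^2$ be the pixel grid, let the filter size $p$ be odd, and put $\rho=(p+1)h/2$. Let $S$ be the group of angles $2\pi k/t$, as in the networks of [1]. Write $A_\theta$ for the rotation matrix, $\pi_\theta f=f(A_\theta^{-1}\,\cdot)$, and $\sigma(x)=x_+$ for the ReLU.

An image is sampled from latent functions $r_c:\mathbb R^2\to\mathbb R$, one for each channel. Put $\tilde e^0_c(y,\alpha)=r_c(y)$. The network of [1], [6] with $N\ge2$ layers is
$$
\begin{gathered}
\tilde u^i_c(y,\alpha)=\sum_{d,a}\sum_{x\in\Lambda}(\pi_\alpha\varphi^i_{cda})(x)\,\tilde e^{i-1}_d(y-x,\alpha+a),\qquad \tilde e^i=\sigma(\tilde u^i),\\
\operatorname{CNN}[r]_c(y)=\sum_{\alpha\in S}\tilde u^N_c(y,\alpha).
\end{gathered}\tag{1}
$$
Here $a$ ranges over $S$ in intermediate layers, and $a=0$ in the first and last layers. The channel number $n_i$ of a hidden layer counts the feature maps of all orientations.

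For $y\in\Lambda$, formula (1) gives the digital output, and for other $y$ it gives its latent function. Latent functions are defined on the whole plane, so padding plays no role. The equivariant error is
$$\operatorname{Err}=\sup_{\theta,y,c}\big|\operatorname{CNN}[\pi_\theta r]_c(y)-\pi_\theta\operatorname{CNN}[r]_c(y)\big|.$$

The hypotheses of [1] are the following bounds on every image channel and every filter $\varphi^i$ of layer $i$:
$$
\begin{gathered}
|r_c|\le F_0,\quad \|\nabla r_c\|\le G_0,\quad \|\nabla^2r_c\|\le H_0,\\
|\varphi^i|\le F_i,\quad \|\nabla\varphi^i\|\le G_i,\quad\|\nabla^2\varphi^i\|\le H_i,\quad \varphi^i(x)=0\ \text{ for }|x|\ge\rho .
\end{gathered}\tag{2}
$$
We quote the main theorem of [1] for comparison only.

**Lemma 1** ([1, Theorem 1]). *Assume (2) for an $H\times W$ image, and let $\mathcal F=\prod_{i=1}^Nn_{i-1}p^2F_i$. Then $\operatorname{Err}\le C_1h^2+C_2\,ph/t$, where*
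$$
\begin{aligned}
C_1&=2N\mathcal F\sum_{i=1}^N\Big(\frac{H_iF_0}{F_i}+2\frac{G_i}{F_i}\sum_{m<i}\frac{G_mF_0}{F_m}+2\frac{G_iG_0}{F_i}+H_0\Big),\\
C_2&=2\pi G_0\mathcal F\big(2\max\{H,W\}/p+2N\big).
\end{aligned}
$$

### 3.2 Networks of Unit Gain

The error scales with the filters, so a sharp statement needs a normalization. Take $\rho=1$ as the unit of length, so that $h=2/(p+1)$. Put
$$L_h[f]=h^2\sum_{x\in\Lambda}f(x),\qquad Q[f]=L_h[f]-\int f.$$
Rescale the filters so that the spatial sum in (1) becomes $L_h$ and the final sum over $S$ becomes the average $\operatorname{avg}_{\alpha\in S}$. Denote the rescaled filters by $\psi$, and let
$$\|\psi\|_*=\max\Big\{\int|\psi|,\ \max_{\alpha\in S}L_h[|\pi_\alpha\psi|]\Big\}.$$

A network is **$K$-regular** if its filters are $C^{1,1}$, vanish outside the unit disc, and satisfy
$$\sum_{d,a}\|\psi^i_{cda}\|_*\le1,\qquad\sum_{d,a}\|\nabla^2\psi^i_{cda}\|_\infty\le K\qquad\text{for all }i,c.\tag{3}$$
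An image is **regular** if (2) holds with $F_0=G_0=H_0=1$. Let $\mathcal E_K(N,p,t)$ be the supremum of $\operatorname{Err}$ over $K$-regular networks of any width and all regular images. Clearly $\mathcal E_K\le2$.

This setting contains (2) when $p\ge9$. Indeed, take
$$\psi^i=\frac{\varphi^i}{n_{i-1}(ph)^2F_i},\tag{4}$$
with an extra factor $t$ in the last layer. By homogeneity of $\sigma$, this divides the output by $\mathcal F$. Since $(ph)^2\ge3.24>\pi$, condition (3) holds with $K=\max_iH_i/F_i$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Let*
$$\Delta=\frac N{t^2}+\frac1{p^2}+\frac N{p^{5/2}}.$$

*(a) For each $K\ge1$ there is a constant $C_K$ such that $\mathcal E_K(N,p,t)\le C_K\Delta$ for all $N,p,t$.*

*(b) There are absolute constants $K_0,c>0$ such that $\mathcal E_K(N,p,t)\ge c\Delta$ whenever $K\ge K_0$ and $\Delta\le c$.*

**Corollary 1.** *Assume (2), and let $K=\max\{1,\max_i\rho^2H_i/F_i\}$. Then*
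$$\operatorname{Err}\le C_K\,\mathcal F\,\max\{F_0,\rho G_0,\rho^2H_0\}\,\Delta .$$

For $p\ge9$ the corollary follows from (4). For $p\le7$ it follows from $\operatorname{Err}\le2\mathcal FF_0$.

The next bound gives up the optimal dependence on depth in return for explicit constants.

**Theorem 2.** *Assume (2) and $p\ge9$, and let $R=N\rho$. Then*
$$\frac{\operatorname{Err}}{\mathcal F}\le\frac{h^2}3\Big(H_0+\sum_{i=1}^N\frac{H_iF_0+5G_iG_0}{F_i}\Big)+\min\Big\{\frac{\pi G_0R}{t},\ \frac{\pi^2(G_0R+H_0R^2)}{2t^2}\Big\}.$$

Three comparisons explain these results.

(I) The first term of Theorem 2 is smaller than its counterpart in Lemma 1 by a factor of at least $2N$. The second is smaller by a factor of at least $7$, and it decays as $t^{-2}$. The restriction on $p$ loses nothing. For $p\le7$ we have $\sup|\varphi^i|\le H_i\rho^2/4\le4H_ih^2$, so Lemma 1 already follows from the trivial bound on the size of the output.

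(II) For filters of fixed shape, Lemma 1 has order $N^3/p^2+(N+\max\{H,W\}/p)/t$. It gives a small error only for $N\ll\min\{t,p^{2/3}\}$. Theorem 1 extends this to $N\ll\min\{t^2,p^{5/2}\}$, and shows that errors of constant size occur at depths of that order.

(III) One layer can produce a mesh error of order $p^{-2}$, which suggests a total of $N/p^2$. Theorem 1 shows that the total is much smaller when there are many orientations.

### 3.4 The Two Sources of Error

Replace $L_h$ by the integral, keeping the $t$ orientations. This gives a reference network whose features are defined for every real $\alpha$:
$$u^i_c(y,\alpha)=\sum_{d,a}\int\psi^i_{cda}(x)\,e^{i-1}_d(y-A_\alpha x,\alpha+a)\,dx,\qquad e^0=r,\quad e^i=\sigma(u^i).\tag{5}$$
Its output is $\operatorname{Ref}[r]=\operatorname{avg}_{\alpha\in S}u^N(\cdot,\alpha)$. By induction on $i$,
$$u^i[\pi_\theta r](y,\alpha)=u^i[r](A_\theta^{-1}y,\alpha-\theta).\tag{6}$$
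The following two estimates hold for $K$-regular networks and regular images.

**Proposition 1** (orientations). $\ \|\operatorname{Ref}[\pi_\theta r]-\pi_\theta\operatorname{Ref}[r]\|_\infty\le C_KN/t^2$.

**Proposition 2** (mesh). $\ \|\operatorname{CNN}[r]-\operatorname{Ref}[r]\|_\infty\le C_K\big(h^2+Nh^{5/2}+Nh^2t^{-2/5}\big)$.

To obtain Theorem 1(a), apply Proposition 2 to $r$ and to $\pi_\theta r$, add Proposition 1, and use
$$h^2t^{-2/5}=(h^{5/2})^{4/5}(t^{-2})^{1/5}\le h^{5/2}+t^{-2}.\tag{7}$$

## 4 Extremal Networks

This section proves Theorem 1(b). All errors are measured at the center of rotation $y=0$, so no interpolation of the output is involved. The constants $c,C$ are absolute. Since $\Delta$ is small, we may take $h$, $Nh^{5/2}$ and $N/t^2$ as small as needed.

Fix a smooth radial probability density $b$, supported in the unit disc and positive on $|x|\le1/2$. Put $b_\delta=\delta^{-2}b(\cdot/\delta)$, $\nu_\theta=(\cos\theta,\sin\theta)$ and $\kappa=1-h^3$. By Poisson summation, every translate of a fixed smooth compactly supported density has $L_h$-sum $1+O(h^4)$. After multiplication by $\kappa$, such a filter has $\|\cdot\|_*\le1$, and a product of $N$ of these sums is at least $1/2$.

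All filters with $a\ne0$ are zero. The Hessians of the others are bounded by an absolute constant, which determines $K_0$. We write $\mathcal E=\mathcal E_{K_0}(N,p,t)$. The small absolute constant $c_0>0$ is always chosen to make the images regular. We will use the identity
$$\sigma(x+z)+\sigma(x-z)-2\sigma(x)=(|z|-|x|)_+.\tag{8}$$

### 4.1 ReLU Kinks on the Pixel Grid

**Lemma 2.** $\ h^2\le C\mathcal E$.

**Network and images.** Fix a small absolute constant $\ell_0$, and put $M=\lfloor\ell_0/h\rfloor$, $\ell=Mh$ and $\epsilon=1/(5M)$. Use one channel, with first filter $\kappa b_{\ell_0/6}$ and all later filters $\kappa b$. For $\tau\in\{-1,0,1\}$, let
$$r_\tau(x)=c_0\big(\sin(\pi x_1/\ell)+\tau\epsilon\big).$$

**Error estimate.** On the input $\pi_\theta r_\tau$, the first layer returns a constant multiple of $q_\theta\sin(\pi y\cdot\nu_\theta/\ell)+\tau\epsilon$. Here $q_\theta$ is a weighted average of $\cos(\pi x\cdot\nu_\theta/\ell)$ over $|x|\le\ell/3$, so $q_\theta\ge1/2$. The later layers act linearly on nonnegative features.

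Let $D(\theta)$ be the second difference in $\tau$ of $\operatorname{CNN}[\pi_\theta r_\tau](0)$. By (8),
$$D(\theta)=\mu\,\mathbb E\big(\epsilon-q_\theta|\sin(\pi Z\cdot\nu_\theta/\ell)|\big)_+ .$$
Here $\mu\ge c_0/2$ does not depend on $\theta$, and $Z$ is a sum of $N-1$ independent steps in $\Lambda$ with law proportional to $b$.

Take $\theta=0$, or $\theta=\theta_*$ with $\nu_{\theta_*}=(3/5,4/5)$. In both cases $Z\cdot\nu_\theta/\ell\in\frac1{5M}\mathbb Z$, so the sine is zero or has modulus at least $2\epsilon$. Hence
$$D(\theta)=\mu\epsilon\,\mathbb P(Z\cdot\nu_\theta\in\ell\mathbb Z).$$
The two events say that $Z$ lies in a sublattice of index $M$ and $5M$, respectively. Both sublattices contain $5\ell\mathbb Z^2$.

By a Riemann sum estimate, one step gives each coset of $5\ell\mathbb Z^2$ probability $(1+O(\ell))/(5M)^2$. Conditioning on the other steps gives the same estimate for $Z$. For small $\ell_0$, therefore,
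$$4\mathcal E\ge D(0)-D(\theta_*)\ge c/M^2\ge ch^2.\qquad\blacksquare$$

### 4.2 Filters Resonating with the Grid

**Lemma 3.** $\ Nh^{5/2}\le C(\mathcal E+h^2)$.

**Network and image.** We may assume $N\ge3$. Take $r(x)=c_0\sin2\pi x_1$ and the first filter $x_1b_{1/4}(x)$. The second filter is the convolution of $\kappa b_{1/4}$ with the density $\frac2\pi(1-4|x|^2)^{-1/2}$ on $|x|<1/2$. The projection of this last density onto any line is uniform on $[-1/2,1/2]$.

Fix a smooth nonzero $\chi\ge0$ supported in $[1/4,1/2]$, and define
$$\xi(x)=h^2\chi(|x|)\cos(2\pi|x|/h-\pi/4)\cos(4\arg x).$$
Then $\|\nabla^2\xi\|_\infty\le C$ and $\int\xi=0$. Layers $3,\dots,N$ use the nonnegative filter $\psi=(b+\xi)/L_h[b+\xi]$.

**Error estimate.** Poisson summation gives $L_h[\xi]=\sum_{k\ne0}\hat\xi(k/h)$. For the four vectors with $|k|=1$, the Bessel expansion $J_4(s)=\sqrt{2/(\pi s)}\cos(s-\pi/4)+O(s^{-3/2})$ gives
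$$
\begin{aligned}
\hat\xi(k/h)&=2\pi h^2\int\chi(s)\cos(2\pi s/h-\pi/4)J_4(2\pi s/h)\,s\,ds\\
&=h^{5/2}\int\chi(s)\sqrt s\,ds+O(h^{7/2}).
\end{aligned}
$$
For $|k|\ge\sqrt2$, the phases $\pm|x|-k\cdot x$ have gradient of length at least $|k|/4$. Three integrations by parts give $\hat\xi(k/h)=O(h^5|k|^{-3})$. Thus $L_h[\xi]$ is positive and of order $h^{5/2}$.

Reflection symmetry of the grid gives $L_h[\pi_\alpha\xi]=L_h[\xi]\cos4\alpha$. Consequently $\int\psi\le1$, and
$$m(\alpha):=L_h[\pi_\alpha\psi]=1-\eta(1-\cos4\alpha),\qquad \eta\asymp h^{5/2}.$$
In particular $\|\psi\|_*\le1$.

On the input $\pi_\theta r$, the first reference feature is $-c_1\cos(\alpha-\theta)\cos(2\pi y\cdot\nu_\theta)$, with an absolute constant $c_1>0$. The second layer averages its positive part over one period, giving $\kappa c_1|\cos(\alpha-\theta)|/\pi$. By Lemma 5(iii) and (10) below, the digital feature differs from this by $O(h^2)$, uniformly in $y$. Hence
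$$\operatorname{CNN}[\pi_\theta r](0)=\frac{c_1}\pi\operatorname{avg}_{\alpha\in S}m(\alpha)^{N-2}|\cos(\alpha-\theta)|+O(h^2).$$

Multiply by $\cos4\theta$ and take the mean over $\theta$. The left side is within $\mathcal E$ of a constant, so the result has modulus at most $\mathcal E$. The mean of $|\cos(\alpha-\theta)|\cos4\theta$ is $-\frac2{15\pi}\cos4\alpha$. Finally, since $t>8$ and $N\eta$ is small,
$$\operatorname{avg}_{\alpha\in S}m(\alpha)^{N-2}\cos4\alpha=\tfrac12(N-2)\eta+O(N^2\eta^2)\ge cN\eta.\qquad\blacksquare$$

### 4.3 ReLU Kinks on the Orientation Grid

**Lemma 4.** $\ N/t^2\le C(\mathcal E+h^2+Nh^{5/2})$.

**Network and images.** Put $n=N-1$, $k=2\lceil\sqrt n\rceil$, $\Omega=\pi(k+1/2)$ and $\lambda=2\Omega/n$. Then $\lambda\sqrt n\le30$. A large integer $M$ and a small $\delta>0$, both absolute, will be chosen below.

The first $n$ layers carry two separate channels, with filters $\kappa b_\delta(\cdot\pm\nu_0/2)$. Layer $n$ returns half their difference. The last filter is $\kappa b_\delta$.

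Let $\alpha_j=\arcsin(j\pi/\Omega)$ for $1\le j\le k/2$. By the pigeonhole principle, there are an angle $\theta_0$ and an index set $J$ with $|J|\ge k/(2M)$ such that each $\alpha_j$, $j\in J$, is within $\pi/(Mt)$ of $S-\theta_0$.

Fix a smooth even function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put
$$\epsilon=\frac{4\pi\Omega}{Mt}\le1,\qquad\phi(s)=\sum_{j\in J}\big(\chi(s-j\pi)-\chi(s+j\pi)\big).$$
For $\tau\in\{-1,0,1\}$, use the positive images
$$r_\tau(x)=\tfrac12+c_0\big(\sin\lambda x_2+\tau\epsilon\,\phi(\lambda x_2)\big).$$

**Error estimate.** The first $n-1$ activations act as the identity. Let $Z$ be a sum of $n$ independent steps with density $b_\delta$, and let $m(\alpha)=\sin(\Omega\sin\alpha)$. Then
$$
\begin{aligned}
u^n(y,\alpha)&=\tfrac12\kappa^n\,\mathbb E\big[r_\tau(y+Z+\tfrac n2\nu_\alpha)-r_\tau(y+Z-\tfrac n2\nu_\alpha)\big]\\
&=c_0\kappa^n\big(q(y)m(\alpha)+\tau\epsilon\,w(y,\alpha)\big),
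\end{aligned}
$$
where $q(y)=\mathbb E\cos\lambda(y_2+Z_2)$ and $w$ is the contribution of $\phi$. For $|y|\le\delta$ we have $\lambda\mathbb E|y_2+Z_2|\le60\delta$. Since $\phi$ is odd and $|\phi'|\le C$, for small $\delta$ we get
$$\tfrac12\le q(y)\le1,\qquad|w(y,\alpha)-\phi(\Omega\sin\alpha)|\le C\delta\le\tfrac12 .$$

By (6) and (8), the second difference in $\tau$ of $\operatorname{Ref}[\pi_\theta r_\tau](0)$ is $c_0\kappa^ND(\theta)$, where
$$D(\theta)=\operatorname{avg}_{\alpha\in S}g(\alpha-\theta),\qquad g(\alpha)=\int b_\delta(y)\big(\epsilon|w(y,\alpha)|-q(y)|m(\alpha)|\big)_+dy\ge0.$$
We compare $D(\theta_0)$ with the mean of $D$.

For $j\in J$, the point $\alpha\in S-\theta_0$ nearest to $\alpha_j$ satisfies $|\Omega\sin\alpha-j\pi|\le\epsilon/4$. These points are therefore distinct, and $g\ge\epsilon/4$ at each of them. Thus
$$D(\theta_0)\ge\frac{|J|\epsilon}{4t}.$$

The mean of $D$ equals the mean of $g$, which we bound in two parts.

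- Where $\phi(\Omega\sin\alpha)\ne0$, we have $|\sin\alpha|\le2/3$ and $g\le2\epsilon$, and $g$ vanishes unless $|m|\le4\epsilon$. This leaves a set of measure at most $C|J|\epsilon/\Omega$.
- Elsewhere $g\le C\delta\epsilon$, and $g$ vanishes unless $|m|\le C\delta\epsilon$. Since $\Omega-k\pi=\pi/2$, this set has measure at most $C\delta\epsilon\sum_{|j|\le k}(\Omega^2-\pi^2j^2)^{-1/2}\le C\delta\epsilon$.

Using $\Omega/M\le C|J|$, the mean is at most
$$C\Big(\frac{|J|\epsilon^2}\Omega+\delta^2\epsilon^2\Big)\le C\Big(\frac1M+\delta^2\Big)\frac{|J|\epsilon}t .$$
Fix $M$ and $\delta$ so that this is at most $|J|\epsilon/(8t)$. Then $D$ oscillates by at least $|J|\epsilon/(8t)\ge cN/t^2$. Proposition 2 transfers this to the digital network:
$$cN/t^2\le\mathcal E+C\big(h^2+Nh^{5/2}+Nh^2t^{-2/5}\big).$$
Young's inequality, applied to the product in (7), bounds the last term by $\frac c2N/t^2+C'Nh^{5/2}$. $\blacksquare$

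Lemmas 2, 3 and 4, used in that order, give $\Delta\le C\mathcal E$. This proves Theorem 1(b).

## 5 Conclusion

For ReLU group convolutional networks of unit gain, the worst-case equivariant error has order $N/t^2+1/p^2+N/p^{5/2}$ whenever this quantity is small. The three terms come from ReLU kinks aligned with the orientations, ReLU kinks aligned with the pixels, and resonance between the filters and the grid.

The result has limits. The constant $C_K$ is not optimized, so Theorem 1 is a scaling law and not a numerical certificate for $5\times5$ filters. Sharpness refers to the normalization (3), and $\mathcal F$ can overestimate the gain of a particular network. The proof of linear growth in depth uses the homogeneity of the ReLU and the absence of biases. The sharp rate with biases, skip connections or resampling remains to be determined.

## Supplementary Material

Throughout, $\rho=1$. The constant $C$ is absolute, and $C_K$ depends only on $K$. A filter vanishing outside the unit disc satisfies $\|\psi\|_\infty,\|\nabla\psi\|_\infty\le\|\nabla^2\psi\|_\infty$.

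### A. Quadrature Estimates and Proof of Theorem 2

For a continuous function $f$ on the line or on $\mathbb R/2\pi\mathbb Z$, let $V(f)$ be the total variation of the distribution $f''$. It is a supremum of linear functionals, so it obeys the triangle inequality for integrals.

Let $P_1(s)=\{s\}-\frac12$ and $P_2(s)=\frac12(\{s\}^2-\{s\}+\frac16)$, where $\{s\}$ is the fractional part. Then
$$\sum_{j\in\mathbb Z}\delta_j=1-P_1'=1-P_2''.\tag{9}$$

**Lemma 5.** *(i) If $f''$ is a measure, then $\sigma(f)''\ge-(f'')_-$. If $f$ is also periodic or compactly supported, then $V(\sigma(f))\le V(f)$.*

*(ii) For periodic or compactly supported $f$, the trapezoidal rule with step $s$ has error at most $s^2V(f)/16$.*

*(iii) For a filter $\psi$ and $v\in C^{1,1}(\mathbb R^2)$,*
$$|Q[\psi\,\sigma(v)]|\le\tfrac12h^2\big(\|\nabla^2\psi\|_\infty\|v\|_\infty+3\|\nabla\psi\|_\infty\|\nabla v\|_\infty+2\|\psi\|_\infty\|\nabla^2v\|_\infty\big).$$
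*The same holds for $Q[\psi v]$, with the last coefficient $2$ replaced by $1$.*

*Proof.* (i) The first inequality is the chain rule when $f$ is smooth and $\sigma$ is replaced by a smooth convex function with slope in $[0,1]$. Mollify and pass to the limit. The second follows because both second derivatives have total integral zero, so $V$ is twice the mass of the negative part.

(ii) By (9), the error is $-s^2\int P_2(x/s)\,df''$. We may subtract a constant from $P_2$, whose range has length $1/8$.

(iii) On a line, (i) gives $|\sigma(v)''|\le\sigma(v)''+2|v''|$. Integration by parts gives $\int|\psi|\,d\sigma(v)''\le\int|\psi'||v'|$. Hence
$$V(\psi\sigma(v))\le\int\big(|\psi''||v|+3|\psi'||v'|+2|\psi||v''|\big).$$
Apply (ii) in each coordinate in turn, on a square of area $4$. For $\psi v$, use the product rule. $\blacksquare$

Subtracting the two network recursions gives, with $\psi=\psi^{i+1}_{cda}$,
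$$
\begin{aligned}
(\tilde u^{i+1}_c-u^{i+1}_c)(y,\alpha)=\sum_{d,a}\Big(&L_h\big[\pi_\alpha\psi\cdot(\tilde e^i_d-e^i_d)(y-\cdot,\alpha+a)\big]\\
&+Q\big[\pi_\alpha\psi\cdot e^i_d(y-\cdot,\alpha+a)\big]\Big).
\end{aligned}\tag{10}
$$
By (6), the equivariant error of $\operatorname{Ref}$ is a difference of two trapezoidal averages of $u^N_c(y,\cdot)$. Lemma 5(ii) with step $2\pi/t$ therefore gives
$$\|\operatorname{Ref}[\pi_\theta r]-\pi_\theta\operatorname{Ref}[r]\|_\infty\le\frac\pi{4t^2}\sup_{c,y}V\big(u^N_c(y,\cdot)\big).\tag{11}$$

**Proof of Theorem 2.** Use the filters (4). Then $|u^i|\le F_0$ and $\|\nabla u^i\|\le G_0$. Placing one derivative on the filter gives $\|\nabla^2u^i\|\le G_iG_0/F_i$.

By (10), Lemma 5(iii) and $(ph)^2\ge3$, layer $i$ increases $\|\tilde u-u\|_\infty$ by at most
$$\frac{h^2}6\Big(\frac{H_iF_0+3G_iG_0}{F_i}+\frac{2G_{i-1}G_0}{F_{i-1}}\Big).$$
For $i=1$, the last fraction is replaced by $H_0$. Summing over the layers, for both $r$ and $\pi_\theta r$, gives the first term of the theorem.

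By (5), the function $s\mapsto u^i_c(y-A_sz,\alpha+s)$ is a signed average, of total mass at most one, of functions $e^{i-1}_d(y-A_sz',\alpha+a+s)$ with $|z'|\le|z|+1$. Start at layer $N$ with $z=0$ and descend to the image, using Lemma 5(i) at each activation. This shows that $u^N_c(y,\cdot)$ has Lipschitz constant at most $G_0N$ and satisfies $V\le2\pi(G_0N+H_0N^2)$.

Every angle is within $\pi/t$ of $S$, which gives the first entry of the minimum. Inequality (11) gives the second. $\blacksquare$

### B. Smoothing by Depth

From now on, the network is $K$-regular and the image is regular.

**Lemma 6.** *There are $\epsilon\in(0,1/2)$ and a smooth radial function $\beta$, supported in the unit disc with $\int\beta^2=1$, that depend only on $K$ and have the following property. For each layer and output channel, the filters $\psi_j$, $j=(d,a)$, split as*
$$\psi_j=\pm\mu_j\,\beta(\cdot-z_j)^2+\psi^\circ_j,$$
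*where $\mu_j\ge0$, $|z_j|\le1$, $\psi_j^\circ$ is supported in the unit disc, and*
$$\sum_j\big(\mu_j+\|\psi_j^\circ\|_1\big)\le1,\qquad\sum_j\|\psi_j^\circ\|_1\le1-\epsilon.$$

*Proof.* Take $\beta$ supported in the disc of radius $1/(4\pi K)$, and put $\epsilon=1/(4\pi\max\beta^2)$. Let $m_j=\|\psi_j\|_1$. Call a nonzero filter good if $\|\nabla^2\psi_j\|_\infty\le2Km_j$. By (3), the other filters have total mass at most $1/2$. Set $\mu_j=0$ for them.

A good filter has modulus at least $m_j/\pi$ at some point $z_j$. Within distance $1/(4\pi K)$ of $z_j$, it has constant sign and modulus at least $m_j/(2\pi)$. We can therefore take $\mu_j=2\epsilon m_j$, with $\|\psi_j^\circ\|_1=(1-2\epsilon)m_j$. The total mass of the remainders is at most $(1-2\epsilon)+2\epsilon\cdot\frac12$. $\blacksquare$

**Lemma 7.** *For $i\ge1$, the spatial derivatives of $u^i$ of orders one, two and three are bounded by $\gamma_i=C_Ki^{-1/2}$.*

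*Proof.* Put $I=4\int(\partial_1\beta)^2$, $g_0=1$ and $g_{i+1}=g_i-\epsilon g_i^2/(1+I)$. Then $1/g_{i+1}\ge1/g_i+\epsilon/(1+I)$, so $g_i\le C_K/(i+1)$. We claim that each feature $e$ of layer $i$, before or after activation, satisfies almost everywhere
$$(\lambda e+v\cdot\nabla e)^2\le2(\lambda^2+g_i|v|^2)\qquad\text{for all }\lambda\in\mathbb R,\ v\in\mathbb R^2.\tag{12}$$
This holds for the image. It survives the ReLU, which multiplies the pair $(e,\nabla e)$ by $0$ or $1$.

Assume (12) at layer $i$. For any $\tau$, share the derivative between the two factors of the convolution:
$$(\lambda+v\cdot\nabla)(\beta^2*e)(y)=\int\beta\,\Big[(\lambda\beta+2\tau v\cdot\nabla\beta)\,e(y-x)+(1-\tau)\beta\,v\cdot\nabla e(y-x)\Big]dx .$$
By Cauchy–Schwarz, (12) and $\int\beta\nabla\beta=0$, the square of this expression is at most
$$2\Big(\lambda^2+\big(\tau^2I+(1-\tau)^2g_i\big)|v|^2\Big).$$
With $\tau=g_i/(g_i+I)$, the inner coefficient of $|v|^2$ is $g_i-g_i^2/(g_i+I)$.

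By Lemma 6, $u^{i+1}$ is a signed average of translates of such smoothed features and translates of unsmoothed ones. The total mass is at most $1$, and the unsmoothed mass is at most $1-\epsilon$. Jensen's inequality gives (12) at layer $i+1$.

Taking $\lambda=0$ bounds the gradient. For the higher derivatives, place one derivative on $e^{i-1}$ and the others on the filter. $\blacksquare$

### C. Proof of Proposition 1

The argument for Theorem 2 follows circles whose radius grows with the depth, which costs $N^2$. Here the smooth part of each filter resets the radius to zero. The price is a nonnegative weight, and such a weight passes through the ReLU by homogeneity.

For a smooth $2\pi$-periodic function $\omega$, put
$$B(\omega)=\int_0^{2\pi}\big(4\omega'^2+2|\omega\omega''-\omega'^2|\big)\,ds.$$
We will find $D\ge3$ and $D'$, depending only on $K$, such that for all $i,c,y,z,\alpha,\omega$,
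$$V\big(s\mapsto\omega(s)^2e^i_c(y-A_sz,\alpha+s)\big)\le2B(\omega)+\big(D|z|^2+D'i+1\big)\|\omega\|_2^2.\tag{13}$$
For $i\ge1$, we prove the same bound for $u^i$.

**The image.** The function $f(s)=r_c(y-A_sz)$ satisfies $|f|\le1$, $|f'|\le|z|$ and $|f''|\le|z|+|z|^2$. Using $4|\omega\omega'||z|\le4\omega'^2+\omega^2|z|^2$, we get
$$|(\omega^2f)''|\le|(\omega^2)''|+4\omega'^2+(1+3|z|^2)\omega^2.$$
Each of the first two terms has integral at most $B(\omega)$. This proves (13) for $i=0$.

**The induction step.** Split the filters of $u^{i+1}_c(y-A_sz,\alpha+s)$ by Lemma 6. The remainders contribute a signed average, of mass at most $1-\epsilon$, of functions covered by (13) with radius at most $|z|+1$.

Since $\beta$ is radial, the smooth part of filter $j=(d,a)$ contributes, after multiplication by $\omega^2$,
$$\pm\mu_j\int\big(\omega(s)\beta_\zeta(s)\big)^2e^i_d(\zeta,\alpha+a+s)\,d\zeta,\qquad\beta_\zeta(s)=\beta\big(y-A_s(z+A_\alpha z_j)-\zeta\big).$$
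For each $\zeta$, apply (13) with radius zero and weight $\omega\beta_\zeta$.

For every $s$ we have $\int\beta_\zeta^2\,d\zeta=1$, and hence $\int\beta_\zeta\beta_\zeta'\,d\zeta=0$. The cross term in $((\omega\beta_\zeta)')^2$ therefore integrates to zero. Moreover,
$$(\omega\beta_\zeta)(\omega\beta_\zeta)''-((\omega\beta_\zeta)')^2=\beta_\zeta^2(\omega\omega''-\omega'^2)+\omega^2(\beta_\zeta\beta_\zeta''-\beta_\zeta'^2).$$
For fixed $s$, the derivatives $\beta_\zeta'$ and $\beta_\zeta''$ vanish for $\zeta$ outside a unit disc. They are bounded by $C_K(|z|+1)$ and $C_K(|z|+1)^2$. It follows that
$$\int B(\omega\beta_\zeta)\,d\zeta\le B(\omega)+C_K(|z|+1)^2\|\omega\|_2^2,\qquad\int\|\omega\beta_\zeta\|_2^2\,d\zeta=\|\omega\|_2^2 .$$

Adding all contributions gives
$$V(\omega^2u^{i+1})\le2B(\omega)+\Big(\big((1-\epsilon)D+2C_K\big)(|z|+1)^2+D'i+1\Big)\|\omega\|_2^2 .$$
Choose $D\ge3$ with $(1-\epsilon)D+2C_K<D$. Then choose $D'$ such that
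$$\big((1-\epsilon)D+2C_K\big)(x+1)^2\le Dx^2+D'\qquad\text{for all }x\ge0.$$
This proves (13) for $u^{i+1}$. Since $\omega^2\sigma(u)=\sigma(\omega^2u)$, Lemma 5(i) gives it for $e^{i+1}$.

Finally, take $\omega=1$ and $z=0$. Then $V(u^N_c(y,\cdot))\le2\pi(D'N+1)$, and (11) completes the proof. $\blacksquare$

### D. Proof of Proposition 2

A ReLU kink creates a quadrature error, but the inactive region beside it erases earlier errors. We first bound the strength of the kinks by the weight of that region.

**Lemma 8.** *Let $\psi\in C^{1,1}(\mathbb R)$ be supported in $[-1,1]$, with $|\psi''|\le1$. Let $f\in C^{2,1}(\mathbb R)$ satisfy $|f'|,|f''|,|f'''|\le\gamma$, where $0<\gamma\le1$. For $0<m\le1$,*
$$\int|\psi|\,d|\sigma(f)''|\le C\Big(\int_{f>m}|\psi|+\gamma^3+m^{1/3}\Big).$$

*Proof.* For each component $J$ of $\{f>0\}$, let $\ell_J=\min\{|J|,1\}$. Rolle's theorem gives $|f'(x)|\le\gamma\ell_J$ at its endpoints. Summing over the components yields the locally finite measure
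$$\sigma(f)''=f''1_{f>0}+\sum_J\sum_{x\in\partial J}|f'(x)|\,\delta_x.\tag{14}$$
Thus $|\sigma(f)''|=\sigma(f)''+2(f'')_-1_{f>0}$.

Put $w=|\psi|$. Lemma 5(i) gives $V(w)\le4$, and $|\sigma(f)-\sigma(f-m)|\le m$. Two integrations by parts therefore give
$$\int w\,d|\sigma(f)''|\le\int w\,d\sigma(f-m)''+4m+2\int_{f>m}w+2\int_{-1}^1(f'')_-1_{0<f\le m}.\tag{15}$$

For the first term, apply (14) to $f-m$, so that $J$ now ranges over the components of $\{f>m\}$. The absolutely continuous part contributes at most $\int_{f>m}w$.

Let $x$ be an endpoint of $J$, and let $U\subset J$ be the adjacent interval of length $s=\gamma\ell_J$. An affine function $l$ satisfies $|l(x)|\le Cs^{-1}\int_U|l|$, and $\psi$ is within $s^2/2$ of its tangent at $x$ on $U$. Hence
$$w(x)|f'(x)|\le s\,w(x)\le C\Big(\int_Jw+\gamma^3\ell_J^3\Big).$$
The components with an endpoint in $[-1,1]$ have $\sum\ell_J\le4$. So the first term of (15) is at most $C(\int_{f>m}w+\gamma^3)$.

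For the last term, let $U$ now be a component of $\{f''<0\}\cap(-1,1)$. By concavity, $U\cap\{0<f\le m\}$ splits into at most two intervals on which $f$ is monotone. On such an interval, with endpoints $x_1,x_2$,
$$\int|f''|=|f'(x_1)-f'(x_2)|\le|f'(x_1)^2-f'(x_2)^2|^{1/2}\le\big(2m\sup_U|f''|\big)^{1/2}.$$
If $U=(-1,1)$, this is at most $C\sqrt m$. Otherwise $f''$ vanishes at an endpoint of $U$, so $\sup_U|f''|\le|U|$. The contribution of $U$ is then at most
$$C\min\{|U|^2,\sqrt{m|U|}\}\le Cm^{1/3}|U|.$$
Summing over $U$ proves the lemma. $\blacksquare$

Define a bounded periodic symmetric matrix field $P$ by
$$P_{11}=-P_2(x_1),\qquad P_{22}=-P_2(x_2),\qquad P_{12}=\tfrac12P_1(x_1)P_1(x_2).$$
Taking the product of (9) in the two coordinates gives
$$Q[f]=h^2\int\langle P(x/h),\nabla^2f(x)\rangle\,dx\tag{16}$$
for compactly supported $f\in C^{1,1}$. Each entry of $P$ is a partial derivative of a bounded periodic function. Hence, for compactly supported Lipschitz $g$,
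$$\Big|\int P_{jk}(x/h)g(x)\,dx\Big|\le Ch\int|\nabla g|.\tag{17}$$
We measure the resonance of a filter with the grid by
$$\mathcal A(\psi)=\big\|\langle P(\cdot/h),\nabla^2\psi\rangle\big\|_{H^{-1}},\qquad\|g\|_{H^{-1}}^2=\int\frac{|\hat g(\zeta)|^2}{1+|\zeta|^2}\,d\zeta .$$

**Lemma 9.** *There are absolute constants $\Gamma,h_0>0$ with the following property. Let $h\le h_0$, and let $v\in C^{2,1}(\mathbb R^2)$ satisfy $|v|\le1$, with derivatives of orders one to three bounded by $\gamma\le1$. Then every filter $\psi$ satisfies*
$$|Q[\psi\sigma(v)]|\le\Gamma h^2L_h\big[|\psi|1_{v<-\Gamma h^2}\big]+Ch^2\Big(\mathcal A(\psi)+\|\nabla^2\psi\|_\infty(\gamma^3+h^{2/3})\Big).$$

*Proof.* Scale so that $\|\nabla^2\psi\|_\infty=1$. Put $f=-v$ and $e=\sigma(v)=v+\sigma(f)$.

A Hessian is determined by the pure second derivatives along the two axes and one diagonal. Its variation can therefore be bounded by integrating one-dimensional estimates over lines in these directions. In particular, Lemma 5(i) shows that $\nabla^2e$ has variation at most $C$ on the disc of radius $2$.

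Apply (16) to $\psi$ times a mollification of $e$, and expand
$$\nabla^2(\psi e)=e\nabla^2\psi+(\nabla\psi\otimes\nabla e+\nabla e\otimes\nabla\psi)+\psi\nabla^2v+\psi\nabla^2\sigma(f).$$
The first term contributes at most $Ch^2\mathcal A(\psi)$, because a smooth cutoff of $e$ has bounded $H^1$ norm. The next two contribute $O(h^3)$ by (17). After the mollification is removed, the last contributes at most $Ch^2\int|\psi|\,d|\nabla^2\sigma(f)|$. By Lemma 8 on lines, this is at most
$$Ch^2\Big(\int_{f>m}|\psi|+\gamma^3+m^{1/3}\Big).$$

Take $m=(\Gamma+1)h^2$. For any $x$, the grid square containing $x$ has a corner $x'$ with $\nabla f(x)\cdot(x'-x)\ge0$. At that corner, $f(x')\ge f(x)-h^2$ and $|\psi(x)|\le|\psi(x')|+\sqrt2h$. Each grid point is a corner of four squares, so
$$\int_{f>m}|\psi|\le4L_h\big[|\psi|1_{f>\Gamma h^2}\big]+Ch.$$
The resulting coefficient of $h^2L_h[\cdots]$ is an absolute constant that does not depend on $\Gamma$. Choose $\Gamma$ equal to it, and choose $h_0$ so that $m\le1$. $\blacksquare$

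**Lemma 10.** $\ \operatorname{avg}_{\alpha\in S}\mathcal A(\pi_\alpha\psi)\le C\|\nabla^2\psi\|_\infty\,(h^{1/2}+t^{-2/5})$.

*Proof.* Scale as before. Each entry of $\nabla^2\pi_\alpha\psi$ is a combination, with bounded coefficients, of functions $\pi_\alpha g$, where $g$ is an entry of $\nabla^2\psi$. Such a $g$ is bounded by $1$ and supported in the unit disc.

The Fourier coefficients of $P$ vanish at $k=0$ and are at most $C/((1+|k_1|)(1+|k_2|))$. The frequencies with $|k|_\infty>t$ therefore contribute at most $Ct^{-1/2}$ in $L^2$, and hence in $H^{-1}$.

For any $k\ne0$,
$$\operatorname{avg}_{\alpha\in S}\big\|e^{2\pi \mathrm ik\cdot x/h}\pi_\alpha g\big\|_{H^{-1}}^2=\int|\hat g(\zeta)|^2\operatorname{avg}_{\alpha\in S}\frac1{1+|\zeta+A_\alpha^{-1}k/h|^2}\,d\zeta\le C\Big(\frac1t+\frac h{|k|}\Big).$$
Indeed, among $t$ equally spaced points on a circle of radius $|k|/h$, the $j$-th nearest to $-\zeta$ is at distance at least $c(j-1)|k|/(ht)$.

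By Cauchy–Schwarz, the remaining frequencies contribute on average at most
$$C\sum_{0<|k|_\infty\le t}\frac{t^{-1/2}+h^{1/2}|k|^{-1/2}}{(1+|k_1|)(1+|k_2|)}\le C\big(t^{-1/2}\log^2(2t)+h^{1/2}\big).$$
Since $t^{-1/2}\log^2(2t)\le Ct^{-2/5}$, the lemma follows. $\blacksquare$

**Completion of the proof.** We may assume $h\le h_0$, since both outputs are bounded by $1$. Choose $i_0=i_0(K)$ such that $\gamma_i\le1$ for $i\ge i_0$. By (10) and Lemma 5(iii), the error in the first $i_0$ layers is at most $C_Kh^2$. This settles the case $N\le i_0$.

For $i\ge i_0$, we construct numbers $\eta^i_c(\alpha)\ge0$, $\alpha\in S$, such that
$$|\tilde u^i_c-u^i_c|(y,\alpha)\le\Gamma h^2+\eta^i_c(\alpha)\qquad\text{for all }y.\tag{18}$$
Start with $\eta^{i_0}=C_Kh^2$. Where $u^i<-\Gamma h^2$, inequality (18) gives $e^i=0$ and $\tilde e^i\le\eta^i$. Thus
$$|\tilde e^i-e^i|\le\eta^i+\Gamma h^2\,1_{u^i\ge-\Gamma h^2}.$$

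Insert this bound and Lemma 9 into (10). The two indicator functions are complementary and have the same coefficient. By (3), their combined contribution is at most $\Gamma h^2$. Hence (18) holds at layer $i+1$ with
$$\eta^{i+1}_c(\alpha)=\sum_{d,a}\Big(\|\psi^{i+1}_{cda}\|_*\,\eta^i_d(\alpha+a)+Ch^2\mathcal A(\pi_\alpha\psi^{i+1}_{cda})\Big)+CKh^2(\gamma_i^3+h^{2/3}).$$

Let $\bar\eta_i=\max_c\operatorname{avg}_{\alpha\in S}\eta^i_c(\alpha)$. The average is invariant under $\alpha\mapsto\alpha+a$, so Lemmas 7 and 10 give
$$\bar\eta_{i+1}\le\bar\eta_i+C_Kh^2\big(h^{1/2}+t^{-2/5}+i^{-3/2}\big).$$
The series $\sum i^{-3/2}$ converges. Since the output is an average over $S$, its error is at most
$$\Gamma h^2+\bar\eta_N\le C_K\big(h^2+Nh^{5/2}+Nh^2t^{-2/5}\big).\qquad\blacksquare$$
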